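# The Price of Causal State Information on Bipartite Networks Without the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-alphabet bipartite networks are considered whose state is known to all receivers and is revealed to all transmitters, either causally or noncausally. The network is memoryless given the states, and the state process is autonomous but otherwise arbitrary. For each such process, the largest fraction of the noncausal capacity region that causal encoders can guarantee on every network is shown to be the value of an online packing problem in which no channel appears. This yields a necessary and sufficient condition on the process for the two regions to coincide on all such networks. Every stationary process meets the condition, but some nonstationary ones do not. With two states the worst-case fraction is exactly $3/4$. With three it is bounded away from zero. With four or more it can be arbitrarily small, and its order is determined in terms of the least asymptotic frequency of a state.

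## I. Introduction

The capacity of a single-user channel with independent and identically distributed (IID) states was found by Shannon [1] for a transmitter that learns the states causally, and by Gel'fand and Pinsker [2] for one that learns them in advance. The two capacities may differ, but they agree when the receiver is also cognizant of the states [3, Theorem 1]. Similar statements for multi-access channels appear in [3] and [4].

Lapidoth, Ni, and Wang [5] recently proved this equivalence for all *bipartite* networks, i.e., networks in which no node both sends and receives. Their proof needs no capacity formula. It fixes one state sequence on which a noncausal code performs well and matches the arriving states to the positions of that sequence. For the matching to succeed, they assume that the state frequencies obey the weak law of large numbers, so that the type of the state sequence is essentially known beforehand.

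But what if the type is not known beforehand? For which state processes does the equivalence survive, and how much is lost when it fails? We answer both questions for the worst case over networks. Throughout, the alphabets are finite, the inputs do not influence the states, and the network is memoryless given the states.

With every state process we associate a number $\alpha^\star\in[0,1]$, defined by an online packing problem. Causal encoders achieve $\alpha^\star$ times the noncausal region on every bipartite network, and no larger factor holds on all of them (Theorem 1). From this we obtain the exact condition that replaces the law of large numbers (Theorem 2). It covers all stationary processes, ergodic or not. We then determine how small $\alpha^\star$ can be. For two states its least value is $3/4$ (Theorem 3). For a fixed number $m\ge3$ of states, each of asymptotic frequency at least $p$, its infimum is of order
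$$
\left(\frac{\log\log(1/p)}{\log(1/p)}\right)^{m-3}
$$
as $p\to0$ (Theorem 4). The best constant for three states is left open.

Time-varying and mixed multi-access channels with side information are studied in [6] and [7]. Those works seek capacity expressions for the multi-access channel, whereas we compare two regions that are in general unknown. Causality is also known to be costly when a power budget must be spread over fading blocks [8], and this cost has been studied through competitive ratios [9]. Our networks have no cost constraint to couple the channel uses.

Our coding scheme uses the state matching of [5] on many short codes at once, together with a standard outer random code. The geometric rounding in the proof of Theorem 4 follows an idea from the approximation of Pareto sets [10].

## II. Problem Setup

We adopt the model of [5], except that we impose no law of large numbers. There are $k$ transmitters and $\ell$ receivers. All alphabets are finite, and the state alphabet $\mathcal S$ has $m$ elements. The states $S_1,S_2,\ldots$ form an arbitrary random process that is *autonomous*: it is independent of the messages and is not affected by the inputs. Given the states and the inputs, the outputs have the probability mass function (PMF)
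$$
\prod_{i=1}^n W(y_{1,i},\ldots,y_{\ell,i}\mid x_{1,i},\ldots,x_{k,i},s_i).\tag{1}
$$

There are finitely many independent messages, with $M_\sigma$ uniform over $[1:\lceil2^{nR_\sigma}\rceil]$. Encoder $a$ is given the messages indexed by $\mathcal I_a$, and Decoder $b$ must recover those indexed by $\mathcal J_b$ from $(Y_b^n,S^n)$. Every message has at least one encoder and one decoder. The Time-$i$ input of an encoder is a function of its messages and of $S^i$ in the causal case, and of its messages and of $S^n$ in the noncausal case.

A rate vector is achievable if the probability that some decoder errs can be made to vanish as $n\to\infty$. The closures of the sets of achievable vectors are $\mathcal C_{\mathrm c}$ and $\mathcal C_{\mathrm{nc}}$, so $\mathcal C_{\mathrm c}\subseteq\mathcal C_{\mathrm{nc}}$. When there is only one message, we denote the capacities $C_{\mathrm c}$ and $C_{\mathrm{nc}}$.

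Logarithms are to base two, $\|\cdot\|$ is the $\ell_1$-norm, and inequalities between vectors are componentwise. "With high probability" means with probability tending to one as $n\to\infty$.

Let $N_i(s)$ count the occurrences of $s$ in $S^i$. A PMF $Q$ on $\mathcal S$ is a *limit type* of the process if
$$
\limsup_{n\to\infty}\Pr\{\|N_n/n-Q\|<\eta\}>0\quad\text{for every }\eta>0.\tag{2}
$$
The set of limit types is denoted $\mathcal T$. Under the assumption of [5], it is a single point.

**Lemma 1.** *The set $\mathcal T$ is nonempty and compact, and the distance from $N_n/n$ to $\mathcal T$ tends to zero in probability. For every $\eta\in(0,1)$ there is a finite set $\mathcal Q\subseteq\mathcal T$, called an $\eta$-cover, such that every PMF $P$ in some neighborhood of $\mathcal T$ satisfies $P\ge(1-\eta)Q$ for some $Q\in\mathcal Q$.*

*Proof:* Every PMF outside $\mathcal T$ has an open ball around it that contains $N_n/n$ with vanishing probability. This ball is disjoint from $\mathcal T$, so $\mathcal T$ is closed. A compact set of PMFs that is disjoint from $\mathcal T$ is covered by finitely many such balls, so it too contains $N_n/n$ with vanishing probability. This proves the first sentence. For the second, the open sets
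$$
\{P: P(s)>(1-\eta)Q(s)\text{ whenever }Q(s)>0\},\qquad Q\in\mathcal T,
$$
cover $\mathcal T$, and we take a finite subcover. ∎

We now define the packing problem. A *schedule* has a finite set $\mathcal Q$ of PMFs, called *labels*, that does not depend on $n$. At Time $i$ it hands out nonnegative weights $\pi_i(Q\mid S^i)$, $Q\in\mathcal Q$, whose sum is at most one. The weights may depend on $n$. The weight that Label $Q$ has collected in State $s$ by Time $i$ is
$$
G_i(Q,s)=\sum_{j=1}^i\pi_j(Q\mid S^j)\,\mathbb 1\{S_j=s\}.\tag{3}
$$
Label $Q$ can only use the states in the proportions $Q$. We therefore set
$$
\lambda(Q)=\frac1n\min_{s:\,Q(s)>0}\frac{G_n(Q,s)}{Q(s)},\qquad \Gamma_n=\sum_{Q\in\mathcal Q}\lambda(Q),\tag{4}
$$
and call $\Gamma_n$ the *yield*. Since $n\lambda(Q)Q(s)\le G_n(Q,s)$,
$$
\sum_{Q\in\mathcal Q}\lambda(Q)\,Q\le N_n/n,\tag{5}
$$
and hence $\Gamma_n\le1$. A schedule *attains* $\alpha$ if $\Gamma_n\ge\alpha$ with high probability. Define
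$$
\alpha^\star=\sup\{\alpha:\text{ some schedule with labels in }\mathcal T\text{ attains }\alpha\}.\tag{6}
$$
This number depends only on the law of the state process.

**Lemma 2.** *If the labels of a schedule lie in the convex hull of a finite set $\mathcal Q'$ of PMFs, then some schedule with label set $\mathcal Q'$ has at least the same yield on every state sequence.*

*Proof:* Write each label as $Q=\sum_{Q'}\mu_Q(Q')Q'$, where $\mu_Q$ is a PMF on $\mathcal Q'$. Whenever $Q$ receives weight in a state $s$ with $Q(s)>0$, pass the fraction $\mu_Q(Q')Q'(s)/Q(s)$ of it to $Q'$. Label $Q'$ then collects at least $nQ'(s)\sum_Q\mu_Q(Q')\lambda(Q)$ in each state $s$. It thus contributes at least $\sum_Q\mu_Q(Q')\lambda(Q)$ to the new yield. Summing over $Q'$ proves the claim. ∎

## III. Main Results and Proofs

**Theorem 1.** *Fix an autonomous state process.*

*(a) On every bipartite network with state-cognizant receivers,*
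$$
\alpha^\star\,\mathcal C_{\mathrm{nc}}\subseteq\mathcal C_{\mathrm c}.\tag{7}
$$

*(b) For every $\alpha>\alpha^\star$ there is a deterministic broadcast channel with state-cognizant receivers, and with a single message intended for all of them, on which $C_{\mathrm c}<\alpha\,C_{\mathrm{nc}}$.*

*Proof of (a):* The idea is to extract from the noncausal codes one short inner code for each label, and to let the schedule decide which inner code is served at each time. The yield is then roughly the fraction of time spent on copies of inner codes that get completed. The encoders do not know in advance which copies these will be. The decoders know at the end, so an outer code can treat the other copies as erased.

For the details, assume $\alpha^\star>0$, since otherwise there is nothing to prove. Fix $0<\eta<\alpha<\alpha^\star$ and a schedule with labels $\mathcal Q\subseteq\mathcal T$ that attains $\alpha$. Let $(R_\sigma)$ be achieved by noncausal codes with error probabilities $\epsilon_n\to0$.

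*The inner codes.* Fix $Q\in\mathcal Q$. By (2), there are $\gamma>0$ and infinitely many blocklengths $L$ for which
$$
\Pr\{\|N_L/L-Q\|<\eta/2\}\ge\gamma.
$$
For each of them, some sequence $\tilde s^L$ in this event has conditional error probability at most $\epsilon_L/\gamma$. Choose $L=L_Q$ among them with $\epsilon_L/\gamma\le\eta$ and $L\ge2m/\eta$, and fix such a sequence.

For every $s$, keep the first $\lfloor LQ(s)\rfloor$ positions at which $\tilde s^L$ equals $s$, or all of them if there are fewer. At most $\eta L/2+m\le\eta L$ positions are dropped. The *inner code of $Q$* is the noncausal encoding for $\tilde s^L$, restricted to the kept positions.

Let $(U_\sigma)$ be the independent uniform messages of this code, and let $V_b$ be the outputs of Receiver $b$ at the kept positions. Dropping a position reduces the mutual information between a message and the outputs by at most $\log|\mathcal Y_b|$. Fano's inequality thus gives, for $\sigma\in\mathcal J_b$,
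$$
\begin{aligned}
I(U_\sigma;V_b)&\ge(1-\eta)L_QR_\sigma-1-\eta L_Q\log|\mathcal Y_b|\\
&\ge L_Q(R_\sigma-c\eta),
\end{aligned}\tag{8}
$$
where $c=1+\max_\sigma R_\sigma+\max_b\log|\mathcal Y_b|$.

*The causal encoders.* We construct a code of blocklength $n$ and rates
$$
R'_\sigma=\max\{0,\ (\alpha-\eta)(R_\sigma-c\eta)-\eta\}.
$$
Prepare $n$ copies of every inner code. For every $\sigma$, every value of $M_\sigma$, and every copy, draw an inner message $U_\sigma$ uniformly and independently. These draws form the outer codebooks. All terminals also share IID random seeds, which they use at Time $i$ to select Label $Q$ with probability $\pi_i(Q\mid S^i)$.

If $Q$ is selected, the terminals find the first copy of its inner code that has an unserved position whose state is $S_i$, and they serve the first such position. That is, each encoder sends the symbol that the inner code prescribes there for the inner messages assigned to this copy. If no label is selected or no such position exists, the encoders send fixed symbols. This rule is causal, and the decoders can tell which position was served at each time.

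Let $\hat G(Q,s)$ count the times at which $Q$ is selected in State $s$. Given $S^n$, it is a sum of independent indicators with mean $G_n(Q,s)$. By Chebyshev's inequality, with high probability all these counts are within $n^{2/3}$ of their conditional means. A copy needs at most $L_QQ(s)$ occurrences of $s$, so the number $J_Q$ of completed copies satisfies
$$
J_Q\ge\left\lfloor\min_{s:\,Q(s)>0}\frac{\hat G(Q,s)}{L_QQ(s)}\right\rfloor.
$$
Since the schedule attains $\alpha$, with high probability
$$
\sum_{Q\in\mathcal Q}J_QL_Q\ge(\alpha-\eta)n.\tag{9}
$$

*The decoders.* Let $\sigma\in\mathcal J_b$ with $R'_\sigma>0$. (A message of rate zero has only one value.) For each candidate value of $M_\sigma$, Decoder $b$ sums the information densities
$$
\log\frac{P_{V_b|U_\sigma}(v\mid u)}{P_{V_b}(v)}
$$
over the completed copies, using for each copy the law of its inner code. It declares the unique candidate whose sum exceeds $n(R'_\sigma+\eta/2)$, if there is one.

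Condition on states and seeds for which (9) holds, and average over the outer codebooks. By (1), the pairs $(U_\sigma,V_b)$ of the completed copies are independent and have the laws used in (8). The sum for the true message therefore has mean at least $n(R'_\sigma+\eta)$ and variance $O(n)$. It fails to exceed the threshold with probability $O(1/n)$.

The codeword of a wrong candidate is independent of the outputs. By Markov's inequality, its sum exceeds the threshold with probability at most $2^{-n(R'_\sigma+\eta/2)}$. There are at most $2^{nR'_\sigma}$ wrong candidates.

These bounds are uniform in the conditioning, so the average error probability vanishes. For each $n$, some realization of the codebooks and seeds does at least as well as the average. Hence $(R'_\sigma)$ is causally achievable. Letting $\eta\downarrow0$ and $\alpha\uparrow\alpha^\star$ and taking closures proves (7). ∎

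*Proof of (b):* We build a channel on which every causal code is, in effect, a schedule. Let $\mathcal Q\subseteq\mathcal T$ be finite and nonempty, and let $D\ge2$ be an integer. The input is a pair $(Q,w)$, where $Q\in\mathcal Q$ and $w$ is a sufficiently long binary string of fixed length. There is one receiver for every mapping $b:\mathcal Q\to\mathcal S$ such that $Q(b(Q))>0$ for all $Q$. In State $s$, Receiver $b$ observes the first $\lfloor D/Q(s)\rfloor$ bits of $w$ if $b(Q)=s$, and the empty string otherwise.

We claim that
$$
C_{\mathrm c}\le D\alpha^\star+\log|\mathcal Q|.\tag{10}
$$
Consider causal codes of rate $R$ with error probabilities $\epsilon_n\to0$. For each value $\mu$ of the message, the first components of the inputs define a schedule with weights in $\{0,1\}$. Denote its yield $\Gamma_n(\mu)$, and fix $z>\alpha^\star$.

Fix a state sequence and a label sequence whose yield is at most $z$. Let $b(Q)$ be a state achieving the minimum in (4). Receiver $b$ observes strings of prescribed lengths, and their total length is at most
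$$
\sum_Q G_n(Q,b(Q))\,\frac{D}{Q(b(Q))}\le nDz.
$$
Among the messages that produce this label sequence on this state sequence, at most $2^{nDz}$ are therefore decoded correctly by all receivers. There are $|\mathcal Q|^n$ label sequences, so
$$
\Pr\{\Gamma_n(M)\le z\}\le\epsilon_n+|\mathcal Q|^n\,2^{nDz}\,2^{-nR}.\tag{11}
$$
If $R>Dz+\log|\mathcal Q|$, the right-hand side vanishes. Fixing the best $\mu$ for each $n$ then gives a schedule that attains $z$, contradicting (6). This proves (10).

Now let $\mathcal Q$ be an $\eta$-cover. With high probability, $N_n\ge(1-\eta)nQ$ for some $Q\in\mathcal Q$. A noncausal encoder uses the first such $Q$ throughout, and the receivers can identify it from $S^n$. For each $s$ with $Q(s)>0$, the channel uses in State $s$ carry
$$
N_n(s)\lfloor D/Q(s)\rfloor\ge(1-\eta)(D-1)n
$$
bits. The encoder sends the entire message once in each such state, and Receiver $b$ reads it in State $b(Q)$. Thus $C_{\mathrm{nc}}\ge(1-\eta)(D-1)$. Comparing this with (10), and choosing first $\eta$ small and then $D$ large, proves (b). ∎

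When $\mathcal T$ is a single point, giving it all the weight shows that $\alpha^\star=1$, and we recover the theorem of [5]. In general, the equivalence requires that one can causally stay ahead of the state counts by accumulating limit types, without overshooting at the end.

**Theorem 2.** *For an autonomous state process, the following are equivalent.*

*(i) $\mathcal C_{\mathrm c}=\mathcal C_{\mathrm{nc}}$ on every bipartite network with state-cognizant receivers.*

*(ii) $\alpha^\star=1$.*

*(iii) For every $\eta>0$ there exist, for each $n$, vectors $A_0=0,A_1,\ldots,A_n$ such that $A_i$ is a function of $S^i$, each increment $A_i-A_{i-1}$ is a finite nonnegative combination of limit types, and with high probability*
$$
\|A_n\|\le(1+\eta)n\quad\text{and}\quad N_i(s)\le A_i(s)+\eta n\ \text{ for all }i\le n,\ s\in\mathcal S.\tag{12}
$$

*Proof:* Theorem 1 shows that (i) and (ii) are equivalent.

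Assume (ii). Let $\delta=\min\{1/m,\eta/2\}$, take a schedule with labels in $\mathcal T$ that attains $1-\delta^2$, and define
$$
A_i=\sum_{Q\in\mathcal Q}\left(\max_{s:\,Q(s)\ge\delta}\frac{G_i(Q,s)}{Q(s)}\right)Q.
$$
The coefficients are nondecreasing in $i$, so the increments have the required form.

Suppose that $\Gamma_n\ge1-\delta^2$. The excesses $e(Q,s)=G_n(Q,s)-n\lambda(Q)Q(s)$ are nonnegative. Together with the weight that the schedule withholds, they sum to $n-n\Gamma_n\le\delta^2n$. Hence
$$
\|A_n\|\le n\Gamma_n+\frac1\delta\sum_{Q,s}e(Q,s)\le(1+\delta)n.
$$
Of the weight $N_i(s)$ available in State $s$ by Time $i$, the labels with $Q(s)\ge\delta$ collect at most $A_i(s)$ in total. Every other label collects at most $\delta n\lambda(Q)+e(Q,s)$, and the remainder is withheld. Thus $N_i(s)\le A_i(s)+(\delta+\delta^2)n$, which proves (iii).

Assume (iii). Fix $\delta\in(0,1)$ and a $\delta$-cover $\mathcal Q$, and let $q$ be the least positive entry of its members. Take $A_i$ as in (iii) for some $\eta>0$. Every limit type appearing in an increment dominates $(1-\delta)Q$ for some $Q\in\mathcal Q$. Grouping the terms accordingly gives $A_i=\sum_QA_i^Q$, where $A_i^Q$ is a function of $S^i$, is nondecreasing in $i$, and satisfies
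$$
A_i^Q\ge(1-\delta)\|A_i^Q\|\,Q.\tag{13}
$$
At Time $i$, let the schedule hand out as much of its unit weight as it can subject to $G_i(Q,S_i)\le A_i^Q(S_i)$ for all $Q$.

Suppose that (12) holds. If $i$ is the last time at which weight is withheld in State $s$, then
$$
\sum_QG_i(Q,s)=A_i(s)\ge N_i(s)-\eta n.
$$
At most $\eta n$ is therefore withheld in each state, and at least $(1-m\eta)n$ is handed out in all. It follows that $\|A_n\|\ge(1-m\eta)n$, and that the nonnegative shortfalls $A_n^Q(s)-G_n(Q,s)$ sum to at most $(m+1)\eta n$. By (4) and (13),
$$
\Gamma_n\ge(1-\delta)(1-m\eta)-(m+1)\eta/q.
$$
Letting $\eta\downarrow0$ and then $\delta\downarrow0$ proves (ii). ∎

**Corollary 1.** *Statement (i) of Theorem 2 holds if $N_n/n$ converges in probability to a possibly random PMF, and in particular if the process is stationary. It also holds if every point mass on $\mathcal S$ is a limit type.*

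*Proof:* In the first case we may assume $\eta<1$. Let $j=\lceil\eta n\rceil$, and let $\hat Q$ be a limit type nearest to $N_j/j$. Set $A_i=0$ for $i<j$ and $A_i=n\hat Q$ for $i\ge j$. By the hypothesis and Lemma 1, $\|\hat Q-N_n/n\|\to0$ in probability. Since $N_i\le N_n$, (12) follows. Stationary processes satisfy the hypothesis by Birkhoff's ergodic theorem [11]. In the second case, take $A_i=N_i$. ∎

An example of the second case is the indicator that a simple symmetric random walk is positive. By the arcsine law [11], every PMF on $\{0,1\}$ is a limit type of this process.

We next ask how badly the equivalence can fail, starting with two states.

**Theorem 3.** *Every process with two states has $\alpha^\star\ge3/4$, and some such process has $\alpha^\star=3/4$. For that process and every integer $D\ge2$, there is a two-receiver broadcast channel with a common message on which $C_{\mathrm{nc}}\ge D$ and $C_{\mathrm c}\le3D/4+1$.*

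*Proof:* Let $\mathcal S=\{0,1\}$. Let $Q_0$ be the limit type with the most zeros and $Q_1$ the one with the most ones. If they coincide, then $\alpha^\star=1$. Otherwise
$$
u=Q_1(0)/Q_0(0)\quad\text{and}\quad v=Q_0(1)/Q_1(1)
$$
lie in $[0,1)$.

Consider the following schedule, with parameters $f,g\in[0,1]$. Each of the first $\lceil nQ_1(0)\rceil$ zeros gives weight $f$ to $Q_1$. All the remaining weight of the zeros goes to $Q_0$. Symmetrically, each of the first $\lceil nQ_0(1)\rceil$ ones gives weight $g$ to $Q_0$, and all the remaining weight of the ones goes to $Q_1$.

By Lemma 1, $N_n/n$ is with high probability within any given $\eta>0$ of $xQ_0+(1-x)Q_1$ for some $x\in[0,1]$. Up to $O(\eta+1/n)$, the yield is then at least
$$
\min\{x+(1-x)u-fu,\ g\}+\min\{f,\ xv+1-x-gv\}.\tag{14}
$$
This is concave in $x$, so it is smallest at $x=0$ or $x=1$. Both of these values are at least $3/4$ provided that
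$$
g+fu\le1,\qquad f+gv\le1,\qquad f+g\ge\tfrac34,\tag{15}
$$
$$
f+u(1-f)\ge\tfrac34,\qquad g+v(1-g)\ge\tfrac34.\tag{16}
$$

Let $f_0=\max\{0,(\frac34-u)/(1-u)\}$, and define $g_0$ likewise from $v$. Then (16) holds whenever $f\ge f_0$ and $g\ge g_0$. Moreover, $f_0\le3/4$ and $uf_0\le1/4$, the latter because $(2u-1)^2\ge0$. Likewise $g_0\le3/4$ and $vg_0\le1/4$. If $f_0+g_0\ge3/4$, then $(f_0,g_0)$ satisfies (15). Otherwise $(\frac34-g_0,\,g_0)$ satisfies both (15) and (16). Hence $\alpha^\star\ge3/4$.

For the example, let $n_t=2^{t^2}$, and let $\xi_1,\xi_2,\ldots$ be IID fair bits. Set $S_i=\xi_t$ for $n_t/2<i\le n_t$, and $S_i=0$ at all other times. Then $N_n(1)\le n/2+o(n)$ on every realization. The blocklengths $n_t$ show that the extreme limit types are $Q_0=(1,0)$ and $Q_1=(\frac12,\frac12)$. By Lemma 2, it suffices to consider schedules with these two labels.

Take $n=n_t$, and let $x=G_{n/2}(Q_1,0)/n$, which is independent of $\xi_t$. If $\xi_t=0$, there are only $o(n)$ ones, so $\Gamma_n\le1-x+o(1)$. If $\xi_t=1$, no zeros arrive in the second half, so
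$$
\Gamma_n\le(\tfrac12-x)+2x=\tfrac12+x.
$$
The smaller of $1-x$ and $\frac12+x$ is at most $3/4$. Thus $\Gamma_n\le3/4+o(1)$ with probability at least $1/2$, and $\alpha^\star=3/4$.

Finally, form the channel in the proof of Theorem 1(b) with $\mathcal Q=\{Q_0,Q_1\}$. It has two receivers. In State 0 the transmitter sends either the same $D$ bits to both or $2D$ bits to the first alone. In State 1 it can send $2D$ bits to the second alone. By (10), $C_{\mathrm c}\le3D/4+1$.

A noncausal encoder pairs all but $o(n)$ of the ones with distinct zeros. It uses each pair to deliver the same $2D$ bits to both receivers, and each unpaired zero to deliver $D$ bits to both. Hence $C_{\mathrm{nc}}\ge D$. ∎

For more states, let $\alpha_m(p)$ denote the infimum of $\alpha^\star$ over the processes with $m$ states whose limit types have all their entries at least $p$.

**Theorem 4.** *Every process with three states has $\alpha^\star\ge1/192$. For every fixed $m\ge3$, as $p\downarrow0$,*
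$$
\alpha_m(p)=\Theta\!\left(\left(\frac{\log\log(1/p)}{\log(1/p)}\right)^{m-3}\right),\tag{17}
$$
*where the implied constants depend only on $m$. In particular, for $m\ge4$ no positive fraction of $\mathcal C_{\mathrm{nc}}$ is causally achievable for all processes and networks.*

*Proof of the lower bounds:* Informally, the schedule aims at a single label that is determined by the rounded state counts at mid-block. Three of the $m$ counts need not be guessed. One state is plentiful in the second half and can wait until the label is known. Of the others, the count of the earliest to arrive is roughly known whenever it is needed, and the label can be chosen to use as little as possible of the latest. This leaves $m-3$ counts over which to hedge.

Formally, let $\mathcal Q$ be a $\frac12$-cover, $h=\lfloor n/2\rfloor$, and $y=N_h/h$. With high probability,
$$
Q^\circ\le2y\quad\text{for some }Q^\circ\in\mathcal Q.\tag{18}
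$$
For $m\ge4$, assume that $p\le1/8$ and that all entries of all limit types are at least $p$. Put
$$
L=\log(2/p),\qquad\beta=\sqrt L,\qquad\Lambda=\lfloor L/\log\beta\rfloor+1.
$$
Then $2\le\beta\le\Lambda$. For $m=3$ these three parameters play no role, and no assumption on the limit types is needed.

For $x>0$, let $\rho_1(x)$ be the least integer power of $2$ that is at least $x$. For $2\le j\le m-2$, let $\rho_j(x)$ be the least integer power of $\beta$ that is at least $x$. Set $\rho_j(0)=0$. Since both bases are at least two,
$$
x\le x'\le2x\quad\Longrightarrow\quad\rho_j(x')\in\{\rho_j(x),\rho_j(2x)\}.\tag{19}
$$

We define one schedule for each ordering $(s_1,\ldots,s_m)$ of the states. For a vector $z=(z_1,\ldots,z_{m-2})$, let $Q[z]$ be a fixed minimizer of $Q(s_{m-1})$ among the $Q\in\mathcal Q$ that satisfy $Q(s_j)\le2z_j$ for all $j\le m-2$. If no label satisfies these constraints, choose $Q[z]$ arbitrarily. Let $z^*_j=\rho_j(y(s_j))$ and $Q^*=Q[z^*]$.

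At a time $i\le h$ with $S_i=s_r$ and $r\le m-1$, call $z$ a *candidate* if
$$
\begin{aligned}
z_j&\in\{\rho_j(N_i(s_j)/h),\ \rho_j(2N_i(s_j)/h)\}&&\text{for }j\le\min\{r,m-2\},\\
z_j&\in\{1,\beta^{-1},\ldots,\beta^{-(\Lambda-1)}\}&&\text{for }r<j\le m-2.
\end{aligned}
$$
There are at most $K_r=2^{m-2}\Lambda^{\max\{0,\,m-2-r\}}$ candidates. For each of them, the schedule adds weight $1/K_r$ to $Q[z]$. At a time $i>h$ with $S_i=s_m$, it gives unit weight to $Q^*$, which is known by then. At all other times it hands out nothing. Our final schedule is the average of these $m!$ schedules.

Fix a state sequence satisfying (18). Let $T(s)$ be the least $i\ge0$ for which $N_i(s)\ge N_h(s)/2$. Consider an ordering in which $s_m$ is a most frequent state in $[h+1:n]$ and $T(s_1)\le\cdots\le T(s_{m-1})$. We bound what its schedule gives to $Q^*$.

By (18), $Q^\circ$ meets the constraints defining $Q[z^*]$. Therefore
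$$
\begin{aligned}
Q^*(s_1)&\le4y(s_1),\\
Q^*(s_r)&\le2\beta\,y(s_r),\qquad2\le r\le m-2,\\
Q^*(s_{m-1})&\le Q^\circ(s_{m-1})\le2y(s_{m-1}).
\end{aligned}\tag{20}
$$

For $r\le m-1$, the vector $z^*$ is a candidate at every occurrence of $s_r$ in $[T(s_r):h]$. For the coordinates $j\le r$ this follows from (19), because $y(s_j)/2\le N_i(s_j)/h\le y(s_j)$ at such times. For $j>r$ it follows from $p/2\le y(s_j)\le1$. There are at least $hy(s_r)/2$ such occurrences, so
$$
G_n(Q^*,s_r)\ge\frac{h\,y(s_r)}{2K_r}\quad(r\le m-1),\qquad G_n(Q^*,s_m)\ge\frac hm.\tag{21}
$$
From (20), (21), and $\beta\le\Lambda$, we obtain
$$
G_n(Q^*,s)\ge\frac{h\,Q^*(s)}{2^{m+1}\Lambda^{m-3}}\quad\text{for all }s\in\mathcal S.
$$
Averaging over the orderings costs at most a factor $m!$, and $h/n\to1/2$. Hence
$$
\alpha^\star\ge\frac1{m!\,2^{m+2}\,\Lambda^{m-3}}.\tag{22}
$$
For $m=3$ this is $1/192$. For $m\ge4$ it gives the lower bound in (17), because $\Lambda=O(L/\log L)$. ∎

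*Proof of the upper bound:* For $m=3$ it suffices that $\alpha^\star\le1$. For $m\ge4$ we construct a process in which one state arrives in early bursts, before it is revealed which of many labels will need it.

Let $\mathcal S=[0:m-1]$ and $d=m-3$, and let $\kappa\ge m$ be an integer. Let $\Omega$ consist of the integer vectors $\theta=(\theta_2,\ldots,\theta_{m-1})$ with
$$
\theta_2,\ldots,\theta_{m-2}\in[1:\kappa],\qquad\theta_2+\cdots+\theta_{m-1}=d\kappa+1.
$$
All their entries lie in $[1:d\kappa]$. Put $B=|\Omega|=\kappa^d$ and $p_0=B^{-d\kappa}$. Define the PMF $Q_\theta$ by
$$
Q_\theta(1)=p_0,\qquad Q_\theta(s)=B^{-\theta_s}\quad(2\le s\le m-1),
$$
with the remaining mass, which is at least $1/m$, on State 0. Let $U$ be the uniform PMF, and let $\tau=mp_0$, so $\tau\le1/B$. All entries of $U$ and $Q_\theta$ are at least $p_0$. Consequently,
$$
P_\theta=\frac{Q_\theta-\tau U}{1-\tau}
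$$
is a PMF, and $P_\theta(1)=0$.

Let $n_t=2^{t^2}$, and let $\xi^{(1)},\xi^{(2)},\ldots$ be IID and uniform over $\Omega$. Set $S_1=0$. Given these vectors, draw the other states independently as follows. For $n_{t-1}<i\le n_t$, the state $S_i$ has PMF $U$ if $i\le\tau n_t$, and PMF $P_{\xi^{(t)}}$ otherwise.

For large $t$, the conditional mean of $N_n$ is, up to $o(n)$,
$$
\begin{cases}
\tau n_tU+(n-\tau n_t)P_{\xi^{(t)}},&\tau n_t\le n\le n_t,\\
n_tQ_{\xi^{(t)}}+(n-n_t)U,&n_t\le n\le\tau n_{t+1}.
\end{cases}\tag{23}
$$
The first expression lies on the segment from $\tau n_tU$ to $n_tQ_{\xi^{(t)}}$. Each count has conditional variance at most $n$. Thus $\mathcal T$ lies in the convex hull of $U$ and the $Q_\theta$, and all entries of all limit types are at least $p_0$. By Lemma 2, it suffices to bound the yield of schedules whose labels are $U$ and the $Q_\theta$.

Take $n=n_t$ and write $\xi=\xi^{(t)}$. By (23), $N_n\le2nQ_\xi$ with probability tending to one. On this event, (5) gives
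$$
\lambda(U)\,U+\sum_{\theta\in\Omega}\lambda(Q_\theta)\,Q_\theta\le2Q_\xi.\tag{24}
$$
Coordinate 1 of (24) shows that $\lambda(U)\le2mp_0\le2/B$.

Every $\theta\ne\xi$ has $\theta_s<\xi_s$ for some $s\ge2$, because the two vectors have equal sums. For that $s$ we have $Q_\theta(s)\ge BQ_\xi(s)$. By Coordinate $s$ of (24), the labels with $\theta_s<\xi_s$ contribute at most $2/B$ to the yield. The labels $Q_\theta$ with $\theta\ne\xi$ thus contribute at most $2(m-2)/B$ in total.

It remains to bound $\lambda(Q_\xi)$. State 1 does not occur at times $\tau n<i\le n$, so the weights $G_n(Q_\theta,1)$ are determined by $S^{\lfloor\tau n\rfloor}$, which is independent of $\xi$. With probability at least $1/B$, therefore, $\xi$ minimizes $G_n(Q_\theta,1)$ over $\Omega$. If it does, and if $N_n\le2nQ_\xi$, then
$$
\lambda(Q_\xi)\le\frac{N_n(1)}{B\,np_0}\le\frac2B.
$$

Adding the three bounds shows that $\Gamma_{n_t}\le2m/B$ with probability at least $1/B-o(1)$. This probability does not vanish as $t\to\infty$, so
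$$
\alpha^\star\le2m\,\kappa^{-(m-3)}.\tag{25}
$$
Finally, $\log(1/p_0)=d^2\kappa\log\kappa$. For small $p$, the largest $\kappa$ with $p_0\ge p$ is of order $\log(1/p)/\log\log(1/p)$. Substituting it in (25) proves the upper bound in (17). ∎
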